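# Invexity of Coercive Quasianalytic Constraints is Equivalent to the Continuous-time Kuhn-Tucker Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Invexity has been proposed as a constraint qualification in continuous-time programming, but in general it is not one. We consider finitely many constraints, continuous in time, each of them coercive or a fixed linear form, and we let the right-hand side vary. Suppose the constraints are real analytic, or more generally quasianalytic. We prove that the active constraints are invex for all right-hand sides with two uniformly distinct feasible solutions if and only if the Kuhn-Tucker theorem holds, with bounded multipliers, for all these right-hand sides and all continuously differentiable objectives. No Slater point is assumed. This equivalence fails in every non-quasianalytic Denjoy-Carleman class. For continuously differentiable constraints it holds over the right-hand sides with a uniform Slater point. In this setting, therefore, invexity is necessary for Slater's theorem, which is not the case in finite-dimensional programming.

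*Key words:* Continuous-time nonlinear programming, constraint qualification, invexity, quasianalytic functions.

## 1 Introduction

This work concerns the family of problems

$$
\left.\begin{aligned}
&\text{Minimize } \ \phi(x)=\int_0^T f(x(t),t)\,dt\\
&\text{subject to } g(x(t),t)\le c(t)\ \text{ a.e. in }[0,T],\\
&\qquad\qquad\ \ x\in L_\infty^n[0,T].
\end{aligned}\right\}\qquad(\mathrm{CNP}_c)
$$

The map $g:\mathbb R^n\times[0,T]\to\mathbb R^m$ is fixed, while the objective $f$ and the right-hand side $c\in L^m_\infty[0,T]$ vary.

Such problems go back to Bellman [2]. Zalmai [20] studied their Kuhn-Tucker conditions under qualifications of Slater and Karlin type. More recent work uses rank conditions along the solution [11], or the AKKT-regularity of Moreira, do Monte and de Oliveira [12], which is the weakest condition under which asymptotic Kuhn-Tucker points are Kuhn-Tucker points. Invexity was introduced by Hanson [8] to make the Kuhn-Tucker conditions sufficient. He later related it to their necessity [9], and Ha and Luu [7] derived it from Robinson's and related qualifications. De Oliveira and Rojas-Medar [13] carried Hanson's study to continuous time. They assert that bounded multipliers force the active constraints to be invex, and conversely that invexity of the active constraints is a constraint qualification [13, Theorem 3.4]. The converse is not correct as stated. The constraint $x(t)^2\le0$ is convex, hence invex, but the objective $\int_0^Tx(t)\,dt$ has no multiplier at its only feasible solution.

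In this counterexample there is nothing to optimize. We ask whether that is the only way in which invexity can fail to be a constraint qualification, and whether the Kuhn-Tucker theorem can hold without invexity. We answer both questions for constraints that are coercive or linear, when the properties are required for all right-hand sides of a given kind.

- For quasianalytic constraints, two uniformly distinct feasible solutions are all that is needed, and invexity is then equivalent to the Kuhn-Tucker theorem (Theorem 3.2). No other Denjoy-Carleman class has this property (Theorem 3.3). For constraints analytic in $(x,t)$, a power of the distance between two feasible solutions controls the multiplier (Theorem 3.4).
- For continuously differentiable constraints, Slater's condition yields bounded multipliers for all continuously differentiable objectives only if the active constraints are invex (Theorem 3.1). If only objectives with Lipschitz gradient are admitted, then for one time-independent $C^2$ constraint the exact condition is second-order invexity (Theorem 3.5).

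That Slater's condition and generalized convexity together give multipliers is classical. To our knowledge the converse, and the removal of Slater's condition, are new. The removal is elementary for convex functions, because a coercive analytic convex function is strictly convex. Invexity gives no segments to work with, and we argue topologically. A compact contractible set of minimizers is known to be a point for smooth Polyak-Łojasiewicz functions, where it is a manifold (see [6]). Our sets may be singular, and we use a quasianalytic substitute for the fundamental class of Borel and Haefliger [5]. We also use a mountain pass argument in the manner of Pucci and Serrin [15]. Thoma, Shen and He [19] apply the mountain pass theorem to the connectedness of sublevel sets of invex functions.

Section 2 contains the definitions and three auxiliary propositions. Section 3 contains the theorems, followed by examples on their hypotheses.

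## 2 Preliminaries

A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $\nabla$ is the gradient in the first argument. A function $\psi$ on $\mathbb R^n\times[0,T]$ is *admissible* if $\psi$ and $\nabla\psi$ exist and are jointly continuous. Throughout the paper we assume:

**(H)** Each $g_i$ is admissible, and $I=\{1,\dots,m\}$ is the disjoint union of two sets $L$ and $N$. For $i\in L$ we have $g_i(u,t)=a_i'u$. For $i\in N$ and each $t$, we have $g_i(u,t)\to+\infty$ as $|u|\to\infty$.

Let $\mathbb F(c)$ be the feasible set of $(\mathrm{CNP}_c)$. For $y\in\mathbb F(c)$ put $A(t)=\{i: g_i(y(t),t)=c_i(t)\}$. We call $y$ a *local solution* if it minimizes $\phi$ over the feasible solutions in some $L_\infty$-ball about $y$. This includes optimal solutions over an open set $X$, as considered in [13].

We say that $c$ is *Slater* if $g_i(x(t),t)\le c_i(t)-\delta$ a.e., $i\in I$, for some $x\in L^n_\infty[0,T]$ and $\delta>0$. We say that $c$ is *nontrivial* if $\mathbb F(c)$ contains $x^1,x^2$ with $\operatorname{ess\,inf}|x^1-x^2|>0$. A Slater $c$ is nontrivial, since a small constant can be added to $x$.

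We compare the following two properties.

**(Inv$_c$)** For all $y\in\mathbb F(c)$ and $x\in L^n_\infty[0,T]$ there is $\eta\in L^n_\infty[0,T]$ such that, for almost every $t$,
$$
g_i(x(t),t)-g_i(y(t),t)\ge\nabla g_i'(y(t),t)\,\eta(t),\qquad i\in A(t).\tag{1}
$$

**(KT$_c$)** For every admissible $f$ and every local solution $y$ there is $\lambda\in L^m_\infty[0,T]$ such that, for almost every $t$,
$$
\nabla f(y(t),t)+\sum_{i\in I}\lambda_i(t)\nabla g_i(y(t),t)=0,\qquad\lambda(t)\ge0,\qquad\lambda_i(t)=0\ \text{ for } i\notin A(t).\tag{2}
$$

The first is the invexity of the active constraints considered in [13], except that activity is tested at each instant and $\eta$ may depend explicitly on $t$. Both properties will be reduced to a pointwise condition.

**(P)** If $t\in[0,T]$, $\emptyset\ne J\subset I$, and $g_i(u,t)<g_i(w,t)$ for all $i\in J$, then there is $\eta\in\mathbb R^n$ with $\nabla g_i'(w,t)\eta<0$ for all $i\in J$.

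Thus (P) says that every subfamily is pseudoinvex in the sense of [14]. It holds whenever, for each $t$, the functions $g_i(\cdot,t)$ are invex with a common kernel in Hanson's sense, with no regularity of the kernel. For $m=1$ it is exactly invexity.

For $\emptyset\neq J\subset I$ define the continuous function
$$
\sigma_J(w,t)=\min\Big\{\Big|\sum_{i\in J}\mu_i\nabla g_i(w,t)\Big| : \mu\ge0,\ \sum_{i\in J}\mu_i=1\Big\}.
$$
Now fix $t$ and omit it from the notation. We say that $w$ is *critical for $J$* if $\sigma_J(w)=0$. By Gordan's theorem, this means that no $\eta$ satisfies $\nabla g_i'(w)\eta<0$ for all $i\in J$.

A minimal set $K$ for which $w$ is critical is a *circuit* at $w$. The coefficients $\mu_i$ of a circuit are positive. The gradients indexed by a proper subset of a circuit are linearly independent, for otherwise we could add to $\mu$ a multiple of a dependence relation and obtain a smaller critical set.

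We shall use functions of the form $G=\max_{i\in J}(g_i-b_i)$, with constants $b_i$. A point $w$ is a *critical point of $G$* if it is critical for the set of indices attaining the maximum at $w$. The critical points form a closed set which contains all local minimizers of $G$.

**Proposition 2.1** *Let $Q$ be a compact set containing no critical point of $G$. There is a flow $\Phi_s$ on $\mathbb R^n$ along which $G$ is nonincreasing, and such that the right derivative of $s\mapsto G(\Phi_s(u))$ is at most $-1$ whenever $\Phi_s(u)\in Q$.*

**PROOF.** By Gordan's theorem, each point of $Q$ has a neighborhood $U$ and a vector $d$ such that $\nabla g_i'(w)d\le-1$ whenever $w\in U$ and $i$ attains the maximum at $w$. Cover $Q$ by finitely many such $U_k$. Take smooth $\rho_k\ge0$, compactly supported in $U_k$, with $\sum\rho_k\ge1$ on $Q$. Along the flow of $\sum\rho_kd_k$, the right derivative of $G$ is at most $-\sum\rho_k$. ∎

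We call $J\subset I$ *reduced* if the vectors $a_i$, $i\in J\cap L$, are linearly independent.

**Proposition 2.2** *Let $y\in\mathbb F(c)$ and let $E\subset[0,T]$ be measurable. Suppose that, for almost every $t\in E$, we have $\sigma_J(y(t),t)\ge\kappa(t)>0$ for all nonempty reduced $J\subset A(t)$.*

*(i) If $E=[0,T]$ and $\kappa$ is constant, then for each $x\in L_\infty^n[0,T]$ some $\eta\in L_\infty^n[0,T]$ satisfies (1).*

*(ii) If $y$ is a local solution for an admissible $f$, then some measurable $\lambda$ satisfies (2) and $\sum_i\lambda_i(t)\le|\nabla f(y(t),t)|/\kappa(t)$ a.e. in $E$.*

**PROOF.** Gradients are evaluated at $(y(t),t)$. If $A(t)\cap N=\emptyset$, put $d(t)=0$. Otherwise let $p$ be the point of least norm in
$$
\operatorname{conv}\{\nabla g_i:i\in A(t)\cap N\}+\operatorname{cone}\{a_i:i\in A(t)\cap L\}.
$$
By Carathéodory's theorem, the conic part of $p$ can be written with linearly independent $a_i$. Hence $|p|\ge\kappa(t)$. Put $d(t)=-p/|p|^2$. The projection inequality gives
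$$
|d(t)|\le\frac1{\kappa(t)},\qquad\nabla g_i'd(t)\le-1\ \ (i\in A(t)\cap N),\qquad a_i'd(t)\le0\ \ (i\in A(t)\cap L).
$$
The function $d$ is measurable, since for fixed $A(t)$ the point $p$ depends continuously on the gradients.

For (i), take $\eta=x-y+sd$, where the constant $s$ is an essential bound for all the functions $|g_i(x(t),t)-g_i(y(t),t)-\nabla g_i'(x(t)-y(t))|$.

For (ii), the interchange of minimization and integration [17, Theorem 14.60] gives $r>0$ such that, for almost every $t$,
$$
y(t)\ \text{ minimizes } f(\cdot,t)\ \text{ over }\ \{u: g(u,t)\le c(t),\ |u-y(t)|\le r\}.\tag{3}
$$
We now argue as in [1]. If $\nabla g_i'e\le0$ for all $i\in A(t)$, then $e+\varepsilon d(t)$ is a feasible direction for every $\varepsilon>0$, and so $\nabla f'e\ge0$. By the theorems of Farkas and Carathéodory, $-\nabla f=\sum_{i\in J}\lambda_i\nabla g_i$ with $\lambda_i\ge0$, for some $J\subset A(t)$ with linearly independent gradients. Such a $J$ is reduced, which gives the bound. Choosing the first suitable $J$ in a fixed enumeration makes $\lambda$ measurable. ∎

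Let $M=(M_k)$ be a positive logarithmically convex sequence. The *Denjoy-Carleman class* $\mathcal C_M$ consists of the smooth functions that satisfy, on each compact set, estimates $|D^\alpha h|\le AB^{|\alpha|}\alpha!\,M_{|\alpha|}$ for all $\alpha$. It is an algebra containing the real analytic functions, which form the class with $M_k\equiv1$. It is *quasianalytic* if its members are determined, on connected open sets, by their Taylor series at one point. This happens exactly when $\sum_kM_k/((k+1)M_{k+1})=\infty$. Otherwise $\mathcal C_M(\mathbb R)$ contains a nonzero function with compact support [18, Theorems 19.10 and 19.11].

We need the following case of the resolution theorem of Bierstone and Milman [4, Section 4 and Theorem 5.10]. Let $h$ belong to a quasianalytic class on $\mathbb R^n$ and have a compact zero set $Z$. Then there are a neighborhood $W_0$ of $Z$ and blowings-up $W_k\to\dots\to W_0$ with two properties. The centre $C_j$ of $W_j\to W_{j-1}$ is a closed submanifold contained in the strict transform $Z_{j-1}$ of $Z_0=Z$. The last strict transform $Z_k$ is a closed submanifold. Recall that a blowing-up is proper, and is bijective over the complement of its centre. Also, $Z_j$ is contained in the inverse image of $Z_{j-1}$, and equals it over the complement of the centre.

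**Proposition 2.3** *Let $Z\subset\mathbb R^n$ be the nonempty compact zero set of a function in a quasianalytic class. If $Z$ can be contracted to a point inside each of its neighborhoods, then $Z$ is a single point.*

**PROOF.** The hypothesis implies that $Z$ is connected. Suppose that it is not a point. Then it has no isolated points.

Take a resolution as above and put $C_{k+1}=Z_k$. Each $C_j$ is a compact manifold without boundary, and it has a natural map $\pi_j:C_j\to Z$. The closed sets $Y_j=\pi_j(C_j)$ cover $Z$, because a point of $Z$ can be lifted step by step until it meets a centre or reaches $Z_k$. Let $j$ be the first index for which $Y_j$ has nonempty interior in $Z$. Then
$$
U=\operatorname{int}_ZY_j\setminus(Y_1\cup\dots\cup Y_{j-1})
$$
is nonempty and open in $Z$. The map $W_{j-1}\to W_0$ is bijective over $U$. Since $\pi_j$ is closed, it maps $\pi_j^{-1}(U)$ homeomorphically onto $U$.

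Let $D\subset U$ be the image of an open coordinate ball, of dimension $d$. We have $d\ge1$, since $Z$ has no isolated points. Collapsing $Z\setminus D$ to a point gives a continuous map $q:Z\to S^d$. On the component of $C_j$ that contains the ball, $q\circ\pi_j$ has degree one modulo 2. Hence $q$ is not homotopic to a constant. But $q$ extends to a neighborhood of $Z$, by Tietze's theorem followed by radial projection, and $Z$ contracts inside that neighborhood. This is a contradiction. ∎

## 3 Main Results

We begin with continuously differentiable constraints.

**Theorem 3.1** *Under (H), the following statements are equivalent:*

*(a) condition (P) holds;*

*(b) (Inv$_c$) holds for every Slater $c$;*

*(c) (KT$_c$) holds for every Slater $c$.*

**PROOF.** Assume (a). Let $x$ and $\delta$ be as in the definition of a Slater $c$, let $y\in\mathbb F(c)$, and let $R$ be an essential bound for $|x|$ and $|y|$. By (P), $\sigma_J(w,t)$ is positive on the compact set
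$$
\{(u,w,t):|u|,|w|\le R,\ \ g_i(u,t)\le g_i(w,t)-\delta\ \text{ for } i\in J\}.
$$
This set contains $(x(t),y(t),t)$ for almost every $t$ with $J\subset A(t)$. So Proposition 2.2 applies with a constant $\kappa$, and gives (b) and (c).

Both converses use the same right-hand side. Suppose that $y:[0,T]\to\mathbb R^n$ is continuous and that $g_i(\hat u,t_0)<g_i(y(t_0),t_0)$ for $i\in J$. Choose $\delta>0$ such that $g_i(\hat u,t)\le g_i(y(t),t)-\delta$ for $i\in J$ and $|t-t_0|\le2\delta$. Put
$$
c_i(t)=g_i(y(t),t)+B\,(|t-t_0|-\delta)_+\ \ (i\in J),\qquad c_i(t)=B\ \ (i\notin J).\tag{4}
$$
For large $B$, the constant $\hat u$ shows that $c$ is Slater. Moreover $y\in\mathbb F(c)$, and $A(t)=J$ for $|t-t_0|\le\delta$.

Assume (b), and let $g_i(\hat u,t_0)<g_i(\hat w,t_0)$ for $i\in J$. Use (4) with $y\equiv\hat w$, and (1) with $x\equiv\hat u$. We obtain a bounded $\eta$ with $\nabla g_i'(\hat w,t)\eta(t)\le-\delta$ for $i\in J$ and almost every $t$ near $t_0$. A limit of $\eta(t)$ along a sequence of such times tending to $t_0$ is the vector required in (P).

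Finally assume (c). Fix $t_0$, and omit the time argument when it equals $t_0$.

*Step 1. Let $K$ be a circuit at $z$, and suppose that $g_i(\hat u)<g_i(z)$ for $i\in K$. Then the gradients $\nabla g_i$, $i\in K$, are linearly dependent at all points near $z$.*

Suppose instead that they are independent at points $z_k\to z$. By continuity they are independent at $(z_k,t_k)$, for a suitable strictly monotone sequence $t_k\to t_0$. Take a continuous path $y$ with $y(t_k)=z_k$ and $y(t_0)=z$, and define $c$ by (4) with $J=K$. Let $\mu_i>0$ be the coefficients of the circuit, and put
$$
\ell(u,t)=\sum_{i\in K}\mu_i\big(g_i(y(t),t)-g_i(u,t)\big),
$$
$$
\omega(t)=|t-t_0|+\max\{|\nabla\ell(u,t)|:|u-y(t)|\le|t-t_0|\}.
$$
The function $\omega$ is continuous and vanishes exactly at $t_0$. Let $\chi\ge0$ be smooth, supported in the unit ball, and equal to 1 near the origin. Put $f(\cdot,t_0)=0$ and, for $t\ne t_0$,
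$$
f(u,t)=\theta(t)\,\chi\Big(\frac{u-y(t)}{|t-t_0|}\Big)\,\ell(u,t),\qquad\theta(t)=\frac{(\delta-|t-t_0|)_+}{\sqrt{\omega(t)}}.
$$
On the support of $f(\cdot,t)$ we have $|\ell|\le\omega(t)|t-t_0|$. Hence $|f|+|\nabla f|=O(\sqrt{\omega(t)})$ uniformly in $u$, and $f$ is admissible.

If $\theta(t)>0$ and $g(u,t)\le c(t)$, then $\ell(u,t)\ge0$. So $\phi\ge0=\phi(y)$ on $\mathbb F(c)$, and $y$ is a global solution. For large $k$ and $t$ near $t_k$, the active gradients are independent and $\nabla f(y(t),t)=-\theta(t)\sum_{i\in K}\mu_i\nabla g_i(y(t),t)$. There (2) forces $\lambda_i(t)=\theta(t)\mu_i$ for $i\in K$. Since $\theta$ is continuous at $t_k$ and $\theta(t_k)\to\infty$, no multiplier is essentially bounded. This contradicts (c).

*Step 2. In the situation of Step 1, no point $u$ near $z$ satisfies $g_i(u)<g_i(z)$ for all $i\in K$.*

Step 1 is a form of the constant positive linear dependence condition of [16], and the argument is the usual one for constant rank. Fix $j\in K$. The functions $\xi_i=g_i-g_i(z)$, $i\in K\setminus\{j\}$, are part of a $C^1$ coordinate system on a box centred at $z$. By Step 1, on a small such box $g_j$ depends only on these coordinates. Its partial derivatives at $z$ are $-\mu_i/\mu_j<0$, and they remain negative nearby. So if all $\xi_i(u)<0$, then $g_j(u)\ge g_j(z)$. When $K=\{j\}$, the function $g_j$ is constant near $z$, and the conclusion is the same.

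*Step 3. Condition (P) holds at $t_0$.*

Suppose that $\hat w$ is critical for $J$ and that $g_i(\hat u)<g_i(\hat w)$ for $i\in J$. Then $J$ meets $N$, since otherwise $\hat u-\hat w$ would be a common descent direction. So $G=\max_{i\in J}(g_i-g_i(\hat w))$ is coercive, $G(\hat u)<0$, and $\hat w$ is a critical point of $G$ at level 0. Every critical point $z$ of $G$ with $G(z)\ge0$ is a local minimizer of $G$. This follows from Step 2, applied to a circuit among the indices that attain the maximum at $z$.

Let $r\ge0$ be the least number such that $\hat u$ and $\hat w$ lie in the same component $\Gamma$ of $\{G\le r\}$. It exists because a decreasing intersection of compact connected sets is connected. Let $S$ be the set of critical points at level $r$. It is closed. It is also open in $\{G\le r\}$, because the points of $\{G\le r\}$ near a local minimizer at level $r$ are themselves local minimizers at level $r$. Since $\hat u\notin S$, we get $\Gamma\cap S=\emptyset$. In particular $\hat w\notin S$, so $r>0$.

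Apply Proposition 2.1 to $Q=\Gamma\cap\{G=r\}$. The union of $\Phi_1(\Gamma)$ with the arcs $\Phi_s(\hat u)$ and $\Phi_s(\hat w)$, $0\le s\le1$, is compact and connected. It contains $\hat u$ and $\hat w$, and it lies in $\{G<r\}$. This contradicts the minimality of $r$. ∎

For quasianalytic constraints, the Slater point can be replaced by a second feasible solution.

**Theorem 3.2** *Assume (H), and suppose that for each $t$ the functions $g_i(\cdot,t)$ are real analytic or, more generally, belong to a common quasianalytic Denjoy-Carleman class. The following statements are equivalent:*

*(a) condition (P) holds;*

*(b) (Inv$_c$) holds for every nontrivial $c$;*

*(c) (KT$_c$) holds for every nontrivial $c$.*

*In particular, if such constraints are invex on $\mathbb R^n$ with a common kernel for each $t$, then the Kuhn-Tucker conditions hold at every local solution, for every admissible objective and every nontrivial $c$.*

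**PROOF.** By Theorem 3.1, each of (b) and (c) implies (a). Assume (a). The main point is the following implication:
$$
J\ \text{reduced},\quad\sigma_J(w,t)=0,\quad g_i(u,t)\le g_i(w,t)\ \ (i\in J)\quad\Longrightarrow\quad u=w.\tag{5}
$$
To prove it, omit $t$ and let $K\subset J$ be a circuit at $w$. Since $J$ is reduced, $K$ meets $N$. So $G=\max_{i\in K}(g_i-g_i(w))$ is coercive. By (P) we have $G\ge0$. The set $Z=\{G=0\}$ is compact and contains $u$ and $w$. We check that it satisfies the hypotheses of Proposition 2.3.

First, $Z$ is the zero set of a quasianalytic function. Let $z\in Z$, and let $K'$ be the set of $i\in K$ with $g_i(z)=g_i(w)$. Since $z$ minimizes $G$, it is critical for $K'$. Suppose that $K'\ne K$. Then the gradients $\nabla g_i(w)$, $i\in K'$, are linearly independent. So some point $v$ near $w$ satisfies $g_i(v)<g_i(w)=g_i(z)$ for all $i\in K'$, which contradicts (P) at $z$. Hence $K'=K$, and $Z$ is the zero set of
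$$
h=\sum_{i\in K}(g_i-g_i(w))^2.
$$

Second, $Z$ contracts inside any neighborhood $U$. If $G(z)>0$, then $g_i(w)<g_i(z)$ for each index $i$ attaining the maximum at $z$. By (P), $z$ is not a critical point of $G$. Choose $\varepsilon>0$ with $\{G\le\varepsilon\}\subset U$, and $R>\varepsilon$ such that $G\le R$ on the convex hull of $Z$. Apply Proposition 2.1 to $Q=\{\varepsilon\le G\le R\}$. The flow maps $Z$ into itself for $s\ge0$, and $\Phi_R$ maps $\{G\le R\}$ into $\{G\le\varepsilon\}$. The required contraction is $z\mapsto\Phi_s(z)$, $0\le s\le R$, followed by $z\mapsto\Phi_R((1-\tau)z+\tau w)$, $0\le\tau\le1$.

Proposition 2.3 now gives $Z=\{w\}$, which proves (5).

Let $c$ be nontrivial, with $|x^1-x^2|\ge2\delta>0$ a.e., and let $y\in\mathbb F(c)$. Let $R$ be an essential bound for $|x^1|$, $|x^2|$ and $|y|$. By (5), for each nonempty reduced $J$ the function $\sigma_J(w,t)$ is positive on the compact set
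$$
\{(u,w,t):|u|,|w|\le R,\ \ |u-w|\ge\delta,\ \ g_i(u,t)\le g_i(w,t)\ \text{ for } i\in J\}.
$$
For almost every $t$ with $J\subset A(t)$, this set contains $(x^1(t),y(t),t)$ or $(x^2(t),y(t),t)$. So Proposition 2.2 applies with a constant $\kappa$, and gives (b) and (c). ∎

When $L=\emptyset$, implication (5) says that at each instant a nonempty feasible set either has a strictly feasible point or consists of one point. The next result shows that quasianalyticity is the exact regularity needed.

**Theorem 3.3** *Let $\mathcal C_M$ be a Denjoy-Carleman class. The equivalence in Theorem 3.2 holds for all constraints satisfying (H) with $g_i(\cdot,t)\in\mathcal C_M$ if and only if $\mathcal C_M$ is quasianalytic.*

**PROOF.** One direction is Theorem 3.2. Suppose that $\mathcal C_M$ is not quasianalytic. By squaring, rescaling, translating and reflecting a compactly supported member, we get an even function $b\ge0$ in $\mathcal C_M(\mathbb R)$ which vanishes on $[-1,1]$ but not identically. Let $g$ be the solution of $d^2g/du^2=b$ that vanishes on $[-1,1]$. Logarithmic convexity gives $M_{k-2}\le(M_0/M_1)^2M_k$, so $g\in\mathcal C_M$.

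The function $g$ is convex and coercive, so (a) and (b) hold. The set $\{g\le0\}$ is an interval $[-s,s]$ with $s\ge1$, so $c=0$ is nontrivial. For $f(u,t)=u$ the solution is $y\equiv-s$. The derivative of $g$ vanishes there, so (2) has no solution. ∎

For analytic constraints we also obtain an estimate valid for every right-hand side. In it, the distance between two feasible solutions plays the part of the Slater margin.

**Theorem 3.4** *Assume (H) and (P), and suppose that $g$ is real analytic on a neighborhood of $\mathbb R^n\times[0,T]$. For each $R>0$ there are $C,\nu>0$ with the following property. Let $c$ be arbitrary, let $y$ be a local solution for an admissible $f$, let $x\in\mathbb F(c)$, and suppose that $|x|,|y|\le R$ a.e. Then some measurable $\lambda$ satisfies (2) and*
$$
\sum_{i\in I}\lambda_i(t)\le\frac{C\,|\nabla f(y(t),t)|}{|x(t)-y(t)|^{\nu}}\qquad\text{a.e. in }\{t:x(t)\ne y(t)\}.
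$$

**PROOF.** Let $J$ be nonempty and reduced. The set of $(u,w,t)$ with $|u|,|w|\le R$ and $g_i(u,t)\le g_i(w,t)$ for $i\in J$ is compact and semianalytic. On it, $\sigma_J(w,t)$ and $|u-w|$ are continuous subanalytic functions. By (5), the second vanishes wherever the first does. The Łojasiewicz inequality [3, Theorem 6.4] gives $|u-w|^\nu\le C\sigma_J(w,t)$, and the constants can be taken common to all $J$. Apply Proposition 2.2(ii) with $\kappa(t)=|x(t)-y(t)|^\nu/C$. ∎

The objective built in the proof of Theorem 3.1 need not have a Lipschitz gradient. If only objectives with Lipschitz gradient are admitted, the necessary condition changes. For one constraint it becomes second-order invexity (compare [10]), in the form (a) below. We do not know the corresponding condition for several constraints.

**Theorem 3.5** *Let $m=1$, and let $g\in C^2(\mathbb R^n)$ be coercive and independent of $t$. The following statements are equivalent:*

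*(a) every critical point of $g$ with positive semidefinite Hessian is a global minimizer;*

*(b) for every Slater $c$, and every admissible $f$ such that $\nabla f(\cdot,t)$ is Lipschitz uniformly in $t$, each local solution has a multiplier in $L_\infty[0,T]$.*

**PROOF.** Assume (a). Let $y$ be a local solution, let $r$ be as in (3), and let $\Lambda$ be the Lipschitz constant of $\nabla f$. At inactive instants we take $\lambda=0$. At almost all active instants, $w=y(t)$ lies in a fixed compact set containing no global minimizer of $g$. Put $p=\nabla g(w)$. If $p\ne0$, then $\nabla f(w,t)=-\lambda p$ with $\lambda\ge0$. By compactness, it suffices to find a uniformly bounded multiplier when $w$ is near a given critical point $z$ of that set.

By (a), there are a unit vector $v$, numbers $\kappa>0$ and $\varepsilon\in(0,1)$, and a ball about $z$ on which $e'\nabla^2g\,e\le-2\kappa$ whenever $|e-v|\le\varepsilon$ or $|e+v|\le\varepsilon$. If $p=0$, all these directions $e$ are feasible. Hence $\nabla f(w,t)=0$, and we take $\lambda=0$.

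If $p\ne0$, put $\rho=2|p|/\kappa$ and $e_\pm=\pm v+\varepsilon p/|p|$. For $w$ close enough to $z$, the points $w+\rho e_\pm$ lie in the ball and within distance $r$ of $w$, and
$$
g(w+\rho e_\pm)\le g(w)+2\rho|p|-\kappa\rho^2=g(w).
$$
By (3), $0\le\rho\nabla f'(w,t)e_\pm+2\Lambda\rho^2$. Adding the two inequalities gives $\lambda\le4\Lambda/(\varepsilon\kappa)$. This proves (b).

Now suppose that (a) fails at $z$. We may assume that $z$ is a limit of noncritical points. Otherwise we replace $z$ by a boundary point of the component of the interior of the critical set that contains it. At such a point $g$ has the same value, and its gradient and Hessian vanish.

Choose a continuous path $y$ with $y(0)=z$ and $g(y(t))>\min g$ for all $t$, such that $\nabla g(y(t_k))\ne0$ for some sequence $t_k\downarrow0$. Then $c(t)=g(y(t))$ is Slater. Put $\rho(t)=|\nabla g(y(t))|^{1/2}$. Let $\beta(t)\ge0$ be the least number for which $\nabla^2g+\beta(t)\,\mathrm{Id}$ is positive semidefinite on the closed ball of centre $y(t)$ and radius $\rho(t)$. Put
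$$
\varepsilon(t)=t+\rho(t)+\beta(t),\qquad a(t)=y(t)+\frac{\nabla g(y(t))}{2\varepsilon(t)}\ \ (t>0),\qquad a(0)=z.
$$
We have $\varepsilon(0)=0$ and $|a-y|\le\rho/2$, and both $\varepsilon$ and $a$ are continuous.

For $t>0$, the function $g+\varepsilon(t)|\cdot-a(t)|^2$ is convex on that ball and is stationary at $y(t)$. Every point $u$ with $|u-a(t)|<|y(t)-a(t)|$ lies in the ball, and therefore satisfies $g(u)>c(t)$. So $y$ is a global solution for $f(u,t)=|u-a(t)|^2$. Near each $t_k$ its multiplier must equal $1/\varepsilon(t)$, which is not essentially bounded. Thus (b) fails. ∎

The first example below shows that the necessity of invexity is an effect of continuous time. The second shows that the remaining hypotheses of Theorem 3.2 cannot be dropped.

**Example 3.6** Let $g(u)=(|u|^2-1)^2+u_1$ on $\mathbb R^2$. Its critical points are $(s,0)$, where $4s^3-4s+1=0$. One root lies in $(-2,-1)$ and gives the global minimizer. The other two lie in $(0,1)$, and there $\partial^2g/\partial u_2^2=4(s^2-1)<0$. So $g$ is not invex, and by Theorem 3.1 property (KT$_c$) fails for some Slater $c$.

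Consider, however, the finite-dimensional problem of minimizing a $C^1$ function $f$ subject to $g(u)\le c$, with $c>\min g$. Every local solution has a multiplier. This is clear unless the solution is one of the last two critical points. At those points all directions near $\pm(0,1)$ are feasible, so $\nabla f=0$.

**Example 3.7** In each case below $m=1$, the constraint is a polynomial, and the objective is the first coordinate of $u$.

*(i) Coercivity cannot be replaced by boundedness of the feasible set.* The well-known polynomial $g(u)=(u_1^2u_2-u_1-1)^2+(u_1^2-1)^2$ has only the critical points $(1,2)$ and $(-1,0)$, which are its zeros. So it is invex, and $c=0$ is nontrivial. But $\nabla g$ vanishes on the feasible set, and (2) has no solution.

*(ii) The two feasible solutions must be uniformly distinct.* For $g(u)=u^2$ and $c(t)=t^2$, the solution is $y(t)=-t$. Its multiplier is $1/(2t)$, which is not even integrable.

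*(iii) Invexity for one right-hand side is not enough.* For $g(u)=(u^2-1)^2$, the right-hand side $c=0$ is nontrivial and (Inv$_0$) holds with $\eta=0$. But (2) has no solution.
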